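# A degree threshold for exact penalty functions on unbounded feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Ma and Zhou proved the exactness of a class of smooth penalty functions on possibly unbounded sets, assuming an extended Mangasarian-Fromovitz constraint qualification and a bounded objective gradient. We ask for which polynomial objectives the gradient bound can be replaced by a lower bound for the objective on the box of variables. The constraints are polynomial equations of any degree whose Jacobian is bounded where the residual is small. For objectives of degree at most three there is no duality gap, and the penalty function is globally exact whenever it is locally exact at each optimal solution. Conversely, every nonzero constraint system of this kind with an unbounded feasible set admits a nonnegative quartic objective for which the whole class has a positive duality gap. If the extended qualification holds along all sequences in the constraint level set, then for cubic objectives and large penalty parameters we also exclude infeasible strict local minimizers and, under linear independence, all infeasible stationary points.

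**Keywords** Exact penalty function · Polynomial programming · Unbounded feasible set · Constraint qualifications · Frank-Wolfe theorem

**Mathematics Subject Classification** 90C26 · 90C30

## 1 Introduction

An exact penalty function recovers the solutions of a constrained problem at a finite value of the penalty parameter. On a compact set, exactness is a local matter. On an unbounded set it also depends on almost feasible points far from the origin, and these are usually controlled by an assumption on the objective at infinity.

We consider the problem

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad F(x)=0,\quad x\in X=[u,v],$$

where the bounds may be infinite, $\operatorname{int}X\ne\emptyset$, and the feasible set $\Omega$ is nonempty. Except in Example 6.4, $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are polynomial. The word *cubic* means of degree at most three.

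Fix $\omega\in\mathbb R^m$ and put $\Delta=\Delta(x,\varepsilon)=\|F(x)-\varepsilon\omega\|^2$. Extending a construction of Huyer and Neumaier [11], Wang, Ma and Zhou [15] introduced

$$\widetilde f_\sigma(x,\varepsilon)=\begin{cases}f(x),&\text{if }\varepsilon=\Delta=0,\\ f(x)+\dfrac{\phi(\Delta)}{2\varepsilon}+\sigma\beta(\varepsilon),&\text{if }\varepsilon>0,\ \Delta<a,\\ +\infty,&\text{otherwise.}\end{cases}\tag{1.1}$$

Here $\phi$ is convex and continuously differentiable on $[0,a)$, with $\phi(0)=0$ and $\phi'>0$. The penalty function is of barrier type if $a<\infty$ and of exterior type if $a=\infty$. The function $\beta$ is continuous on $[0,\bar\varepsilon]$, continuously differentiable on $(0,\bar\varepsilon]$, and satisfies $\beta(0)=0$ and $\beta'\ge\beta_1>0$. Hence

$$\phi'(0)t\le\phi(t)\le\phi'(t)t,\qquad \beta(\varepsilon)\ge\beta_1\varepsilon,\qquad \|F(x)\|\le\sqrt\Delta+\varepsilon\|\omega\|.\tag{1.2}$$

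The penalty problem $(\widetilde P_\sigma)$ is to minimize $\widetilde f_\sigma$ over $X\times[0,\bar\varepsilon]$. Write

$$T_r=\{x\in X\mid\|F(x)\|\le r\},\qquad D_F=T_R,\qquad R=\sqrt a+\bar\varepsilon\|\omega\|.$$

Every point at which $\widetilde f_\sigma$ is finite has $x\in D_F$.

By [15, Theorem 3.1], local minimizers of $(\widetilde P_\sigma)$ with finite value have $\varepsilon=0$ for large $\sigma$, under two assumptions. Assumption $(A_1)$ is that $\nabla f$ is bounded on $D_F$. Assumption $(A_2)$ is that sequences of such minimizers satisfy an extended Mangasarian-Fromovitz constraint qualification (EMFCQ). The purpose of these assumptions is to admit an unbounded set $D_F$. For polynomial data, however, $(A_1)$ is very restrictive (see Remark 2.1). Since [15] also assumes throughout that $f$ is bounded below, it is natural to ask:

*Up to which degree of $f$ does boundedness below make $(A_1)$ unnecessary?*

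The known criteria for global exactness leave a condition at infinity to be checked. Dolgopolik characterized it through calmness of a value function [6] and through exactness of the nonsmooth penalty function [7]. He also reduced it to local exactness under compactness or non-degeneracy assumptions [6,8]. Jiao, Pham and Tuyen [12] studied unbounded constraint sets, and their sufficient condition for the usual residual [12, Theorem 4.1] involves asymptotic critical values of the data.

Degree three is familiar from existence theory. A quadratic function bounded below on a polyhedron attains its infimum [9]. So does a cubic, by Andronov, Belousov and Shironin [1] (see Klatte [13] for a proof), while a quartic need not. That theory concerns linear constraints, and we claim no novelty for the existence of solutions or the continuity of the optimal value in that case.

Our results are the following. In (i)–(iii), $F$ has arbitrary degree and $\nabla F$ is bounded on some $T_r$ with $r>0$.

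(i) Let $f$ be cubic and bounded below on $D_F$. Then $(P)$ has a solution and there is no duality gap. Moreover, global exactness is equivalent to local exactness at every solution. In particular, it holds under the ordinary Mangasarian-Fromovitz constraint qualification (MFCQ) at the solutions (Theorem 3.1).

(ii) The bound three is sharp for each constraint system separately. Whenever $F\not\equiv0$ and $\Omega$ is unbounded, some quartic sum of squares has a positive duality gap for all $\phi,\beta,\omega$ (Theorem 3.2).

(iii) Suppose that EMFCQ holds along every sequence in $D_F$, which is stronger than $(A_2)$ but does not involve $f$. Let $f$ be cubic and bounded below on $X$. For large $\sigma$, no strict local minimizer has $\varepsilon>0$. If linear independence holds on $D_F$, no KKT point has $\varepsilon>0$ (Theorem 4.1). Without linear independence, non-strict local minimizers with $\varepsilon>0$ can occur even for a bilinear objective (Example 6.2).

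(iv) Under the assumptions of (iii), and with $\phi$ unbounded, every subproblem of the algorithm in [15] is solvable, and the algorithm stops at an optimal solution of $(P)$ (Theorem 5.1).

Section 2 describes the admissible constraint systems. Global exactness is treated in Sect. 3, local minimizers in Sect. 4, and the algorithm in Sect. 5. Section 6 contains examples.

## 2 A class of polynomial constraint systems

Let $\nabla F\in\mathbb R^{n\times m}$ be the transposed Jacobian, and let $N_X(x)$ be the normal cone to $X$ at $x$. An index $i$ is *free* at $x$ if $u_i<x_i<v_i$. For box constraints, [15, Definition 2.2] reads as follows.

**Definition 2.1** A sequence $\{x^k\}\subset X$ satisfies EMFCQ if, along some subsequence,

(1) $\nabla F(x^k)$ converges to a matrix $\nabla F^*$ of rank $m$;

(2) there is $p$ with $(\nabla F^*)^Tp=0$ such that $p_i>0$ if $\liminf(x_i^k-u_i)=0$, and $p_i<0$ if $\liminf(v_i-x^k_i)=0$.

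MFCQ at $x$ is EMFCQ for the constant sequence. The linear independence constraint qualification (LICQ) holds at $x$ if the rows of $\nabla F(x)$ with free indices have rank $m$.

**Assumption (J)** $\nabla F$ is bounded on $T_r$ for some $r>0$.

**Assumption (E)** Every sequence in $D_F$ satisfies EMFCQ.

Define the subspace

$$L=\{d\in\mathbb R^n\mid\nabla F(x)^Td=0\ \text{ for all }x\in\mathbb R^n\},$$

and let $\Pi$ be the orthogonal projection onto $L^\perp$. Then $F=F\circ\Pi$ and $\nabla F=\nabla F\circ\Pi$.

The first proposition says that, under (J), almost feasible points can escape to infinity only along $L$. It is a variant, for boxes and without any regularity assumption, of a theorem of Costa, Grandjean and Michalska [5]. They showed that a polynomial map with a Lipschitz trivial value factors through a linear projection and a map that is proper over that value.

**Proposition 2.1** *If $\nabla F$ is bounded on $T_r$, then $\Pi T_{r'}$ is bounded for every $r'\in[0,r)$. Consequently, (J) holds if and only if $\Pi T_\eta$ is bounded for some $\eta>0$.*

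*Proof* Let $\|\nabla F\|\le M$ on $T_r$. Choose $h>0$ with $2h\le\min_i(v_i-u_i)$ and $r'+Mh\sqrt n<r$. For $x\in T_{r'}$, one of the $2^n$ coordinate cubes of side $h$ with vertex $x$ lies in $X$. Along a segment from $x$ in this cube, $\|F\|$ grows at rate at most $M$ as long as it stays below $r$. Hence $\|F\|\le r'+Mh\sqrt n$ on the cube. All norms on a space of polynomials of bounded degree are equivalent, so every partial derivative of $F$, of every order, is bounded on $T_{r'}$.

Let $\mathcal G_j$ be the finite set of partial derivatives of order at least $j$ of the components of $F$, and put

$$L_j=\{d\mid\nabla g^Td\equiv0\ \text{ for all }g\in\mathcal G_j\}.$$

Then $L_0=L$, and $L_j=\mathbb R^n$ for large $j$. We show by descending induction that $T_{r'}$ lies within a bounded distance of $L_j$.

Assume this for $j+1$, and write $x\in T_{r'}$ as $z+w$ with $z$ bounded and $w\in L_{j+1}$. For $g\in\mathcal G_j$, all first derivatives of $\nabla g^Tw$ vanish. Thus $\nabla g^Tw$ is a constant $\Lambda_g(w)$, linear in $w$, and

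$$\Lambda_g(w)=g(x)-g(z).$$

The right-hand side is bounded. Since $L_j$ is the common kernel of the forms $\Lambda_g$ on $L_{j+1}$, the distance from $w$ to $L_j$ is bounded. This completes the induction. The remaining implication follows from $\nabla F=\nabla F\circ\Pi$. □

For example, (J) holds if $F$ is affine, if $F$ depends only on variables with two finite bounds, or if $F(x)=G(Ax)$ with $A$ linear and $\|G\|$ coercive.

**Proposition 2.2** *Suppose that (E) holds. Then $\nabla F$ is bounded on $D_F$, so (J) holds. Moreover, there are $c,C>0$ such that, for all $x\in D_F$ and $\lambda\in\mathbb R^m$,*

$$\operatorname{dist}\big(-\nabla F(x)\lambda,\,N_X(x)\big)\ge c\|\lambda\|,\tag{2.1}$$

$$\|\Pi x\|\le C\big(1+\|F(x)\|\big).\tag{2.2}$$

*Proof* A sequence with $\|\nabla F(x^k)\|\to\infty$ violates Definition 2.1(1), which gives the first claim.

For (2.1) we follow the argument of [15, Theorem 3.1]. If it fails, there are $x^k\in D_F$ with the same active bounds, and unit vectors $q^k\to q$, for which the distance tends to zero. Take $\nabla F^*$ and $p$ from Definition 2.1. Then $\nu=-\nabla F^*q$ lies in the common normal cone, and $p^T\nu=0$. Each term $p_i\nu_i$ is nonpositive, and it is negative if $\nu_i\ne0$. Hence $\nu=0$, contrary to $\operatorname{rank}\nabla F^*=m$.

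Given $x\in D_F$, let $z$ minimize $\|F(z)\|+\frac c2\|z-x\|$ over $X$. Then $z\in D_F$ and $\|z-x\|\le2\|F(x)\|/c$. If $F(z)\ne0$, the optimality condition at $z$ contradicts (2.1) with $\lambda=F(z)/\|F(z)\|$. So $z\in\Omega$. Since $\Pi\Omega$ is bounded by Proposition 2.1, (2.2) follows. □

*Remark 2.1* Assume (J), and let $d$ be a limit of $x^k/\|x^k\|$ with $x^k\in\Omega$ and $\|x^k\|\to\infty$. Then $d$ is a recession direction of $X$ and belongs to $L$, so $D_F+\mathbb R_+d\subset D_F$. Under $(A_1)$, the polynomial $t\mapsto\nabla f(x+td)$ is bounded on $\mathbb R_+$, hence constant, for each $x\in D_F$. As $D_F$ has interior points, $\nabla^2f\,d\equiv0$. Thus $(A_1)$ admits only objectives that are affine in every asymptotic direction of $\Omega$.

## 3 Global exact penalty property

Let $\theta^*$ and $l(\sigma)$ be the optimal values of $(P)$ and $(\widetilde P_\sigma)$. The *duality gap* is $\theta^*-\sup_\sigma l(\sigma)\ge0$. The penalty function is *locally exact* at $x^*$ if $(x^*,0)$ is a local minimizer of $(\widetilde P_\sigma)$ for some $\sigma$. It is *globally exact* if, for all large $\sigma$,

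$$\operatorname{argmin}(\widetilde P_\sigma)=\operatorname{argmin}(P)\times\{0\}\ne\emptyset .$$

We use Hoffman's error bound [10]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities.

The next two lemmas put the mechanism behind the cubic existence theorem [1,13] into the form we need. The use of least-norm points and retraction along an asymptotic direction is classical [2,4]; see also [3] for the parametric theory.

**Lemma 3.1** *Let $f$ be cubic and bounded below on a polyhedron $Q$. Suppose that $x^k\in Q$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$. Then, for all large $k$, we have $x^k-d\in Q$, and the polynomial $s\mapsto f(x^k+sd)$ either is constant or has positive derivative on $[-1,\infty)$.*

*Proof* We may assume that $f\ge0$ on $Q=\{x\mid Bx\le b\}$. Let $h$ be the cubic form on $\mathbb R^{n+1}$ with $h(x,1)=f(x)$. By homogeneity and continuity, $h\ge0$ on the cone

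$$K=\{(x,\tau)\mid Bx\le\tau b,\ \tau\ge0\}.$$

This cone contains $e=(d,0)$. Expand

$$h(z+te)=h(z)+t\,q(z)+t^2\ell(z)+t^3h(e),$$

where $q$ is a quadratic form and $\ell$ is a linear form. We claim that there is $C>0$ such that, for each $z\in K$, this polynomial in $t$ either is constant or has positive derivative for $t>C\|z\|$.

The claim is clear if $h(e)>0$. If $h(e)=0$, letting $t\to\infty$ shows that $\ell\ge0$ on $K$, and that $q\ge0$ on $K_0=\{z\in K\mid\ell(z)=0\}$. The projection $z_0$ of $z\in K$ onto the cone $K_0$ satisfies $\|z_0\|\le\|z\|$. By Hoffman's bound it also satisfies $\|z-z_0\|\le C_1\ell(z)$. Therefore

$$q(z)\ge q(z_0)-C_2\|z\|\,\|z-z_0\|\ge-2C\|z\|\,\ell(z).$$

If $\ell(z)>0$, the derivative is at least $2(t-C\|z\|)\ell(z)$. If $\ell(z)=0$, it is the constant $q(z)\ge0$. This proves the claim.

Choose $\delta\in(0,1)$ with $C\delta<1-\delta$, and put $t_k=(1-\delta)\|x^k\|$ and $p^k=x^k-t_kd$. Each row of $B$ satisfies $B_id\le0$. If $B_id=0$, then $B_ip^k=B_ix^k\le b_i$. If $B_id<0$, then $B_ip^k/\|x^k\|\to\delta B_id<0$. Hence $p^k\in Q$ for large $k$.

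Since $\|(p^k,1)\|/\|x^k\|\to\delta$, we eventually have $t_k-1>C\|(p^k,1)\|$. In particular, $x^k-d$ lies on the segment $[p^k,x^k]\subset Q$. The claim with $z=(p^k,1)$ finishes the proof. □

In this situation we also have

$$\|x^k-d\|<\|x^k\|\quad\text{for large }k,\tag{3.1}$$

because $d^Tx^k\to\infty$.

**Lemma 3.2** *Let $f$ be cubic and bounded below on a polyhedron $Q$. There is $C>0$ such that for each $x\in Q$ some $z\in Q$ satisfies*

$$\Pi z=\Pi x,\qquad f(z)\le f(x),\qquad\|z\|\le C(1+\|\Pi x\|).$$

*Proof* Choose $z$ of least norm among the points of $Q$ satisfying the first two conditions. If no $C$ works, there are such points $z^k$ with $\|z^k\|/(1+\|\Pi z^k\|)\to\infty$. Along a subsequence, $z^k/\|z^k\|\to d\in L$. By Lemma 3.1, $z^k-d$ satisfies the same two conditions. This contradicts (3.1). □

**Theorem 3.1** *Suppose that (J) holds, and let $f$ be cubic and bounded below on $D_F$. Then:*

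(1) *$(P)$ has an optimal solution, and the duality gap is zero;*

(2) *$\widetilde f_\sigma$ is globally exact if and only if it is locally exact at every optimal solution of $(P)$;*

(3) *$\widetilde f_\sigma$ is globally exact if MFCQ holds at every optimal solution of $(P)$, or if $F$ is affine.*

*Proof* By Proposition 2.1, choose $\eta>0$ such that $2\eta\le R$ and $\Pi T_\eta$ is bounded. Since $F=F\circ\Pi$, we have $\|F\|\le\eta$ on the compact set $\operatorname{cl}\Pi T_\eta$. Cover this set by finitely many closed cubes $B_j$ on which $\|F\|\le2\eta$. The polyhedra $Q_j=\{x\in X\mid\Pi x\in B_j\}$ cover $T_\eta$ and lie in $D_F$. Applying Lemma 3.2 to each of them gives $\rho>0$ with the following property:

$$\text{for each }x\in T_\eta\text{ there is }z\in X\text{ with }\ \|z\|\le\rho,\quad F(z)=F(x),\quad f(z)\le f(x).\tag{3.2}$$

Thus $\theta^*$ is the minimum of $f$ over the compact set $\{z\in\Omega\mid\|z\|\le\rho\}$, and $(P)$ has a solution.

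With (3.2) in hand, we can use the localization argument of [6,8]. Consider any sequences such that

$$\sigma_k\to\infty,\qquad\varepsilon_k>0,\qquad\widetilde f_{\sigma_k}(x^k,\varepsilon_k)\le\theta^*.\tag{3.3}$$

Since $f$ is bounded below on $D_F$, (1.2) shows that $\sigma_k\varepsilon_k$ and $\Delta(x^k,\varepsilon_k)/\varepsilon_k$ are bounded. Hence $\varepsilon_k\to0$ and $F(x^k)\to0$. By (3.2), we may replace $x^k$ by bounded points without increasing the penalty values. Along a subsequence, $x^k\to x^*\in\Omega$ and

$$f(x^*)\le\liminf_k\widetilde f_{\sigma_k}(x^k,\varepsilon_k)\le\theta^*.\tag{3.4}$$

So $x^*$ is optimal. If the duality gap were positive, we could choose (3.3) with all values at most $\theta^*-\delta$ for some $\delta>0$. This would contradict (3.4), and (1) follows.

Now assume local exactness at every solution, and let $(x^*,0)$ be a local minimizer for the parameter $\sigma'$. For large $k$,

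$$\widetilde f_{\sigma_k}(x^k,\varepsilon_k)>\widetilde f_{\sigma'}(x^k,\varepsilon_k)\ge\theta^*,$$

which contradicts (3.3). Hence, for all large $\sigma$, we have $\widetilde f_\sigma>\theta^*$ wherever $\varepsilon>0$. This gives global exactness. The converse in (2) is immediate.

In (3), each solution $x^*$ has a neighborhood in $X$ on which $\operatorname{dist}(x,\Omega)\le\kappa\|F(x)\|$. This is Robinson's theorem [14] under MFCQ, and Hoffman's bound for affine $F$. Since $f$ is locally Lipschitz, $f(x)\ge\theta^*-\gamma\|F(x)\|$ near $x^*$ for some $\gamma$. For such $x$, and $\varepsilon>0$ with $\Delta<a$, (1.2) gives

$$\widetilde f_\sigma(x,\varepsilon)-\theta^*\ge\frac{\phi'(0)\Delta}{2\varepsilon}-\gamma\sqrt\Delta+\varepsilon\big(\sigma\beta_1-\gamma\|\omega\|\big)\ge\varepsilon\Big(\sigma\beta_1-\gamma\|\omega\|-\frac{\gamma^2}{2\phi'(0)}\Big).$$

The last expression is positive for large $\sigma$, so (2) applies. □

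*Remark 3.1* The lower bound on $f$ is essentially necessary. If $l(\sigma)>-\infty$, fix $\varepsilon\in(0,\bar\varepsilon]$ and $\eta>0$ with $(\eta+\varepsilon\|\omega\|)^2<a$. Then (1.1) shows that $f$ is bounded below on $T_\eta$. Conversely, if $f$ is bounded below on some $T_\eta$, then Theorem 3.1 applies to the barrier-type functions with $R\le\eta$.

We now show that no nonzero system satisfying (J) with an unbounded feasible set does better. The objective below is modelled on the classical quartic $(x_1x_2-1)^2+x_1^2$ from the Frank-Wolfe theory.

**Theorem 3.2** *Suppose that (J) holds, $F\not\equiv0$, and $\Omega$ is unbounded. Then there are a sum of squares $f$ of degree four and a number $\delta>0$ such that $(P)$ has an optimal solution, $\theta^*=1$, and*

$$l(\sigma)\le1-\delta\quad\text{for all }\sigma>0\text{ and all admissible }\phi,\beta,\omega .$$

*Proof* Since $\Pi\Omega$ is bounded and $\Omega$ is not, $X$ has a unit recession direction $d\in L$.

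Consider the nonzero polynomials that are invariant under translations by $L$ and vanish on $\Omega$. A nonzero component of $F$ is one of them. Let $g$ be one of least degree. It is nonconstant, and its partial derivatives are invariant and of lower degree. Hence $\nabla g(x^*)\ne0$ at some $x^*\in\Omega$.

Put $w=\pm\nabla g(x^*)/\|\nabla g(x^*)\|\in L^\perp$. Because $X$ has interior points, the sign can be chosen so that $w^Tp>0$ for some $p\in X-x^*$. Define the affine maps

$$y(x)=\Pi(x-x^*),\qquad t(x)=d^T(x-x^*).$$

For $x\in\Omega$, the vector $y=y(x)$ is bounded and $g(x^*+y)=g(x^*)=0$. Taylor's formula gives $K>0$ such that $|w^Ty|\le K\|y\|^2$ on $\Omega$. Set

$$f(x)=\|t(x)y(x)-w\|^2+K^2\|y(x)\|^2 .$$

On $\Omega$ we have

$$f=1+t^2\|y\|^2-2t\,w^Ty+K^2\|y\|^2\ge1+(|t|-K)^2\|y\|^2\ge1,$$

and $f(x^*)=1$. Thus $x^*$ is optimal and $\theta^*=1$.

Let $s=w^Tp/\|\Pi p\|^2>0$, and put $x_\tau=x^*+\tau p+(s/\tau)d\in X$ for $0<\tau\le1$. As $\tau\to0$, we have $y(x_\tau)\to0$ and $t(x_\tau)y(x_\tau)\to s\Pi p$. Therefore

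$$f(x_\tau)\to\|s\Pi p-w\|^2=1-\delta,\qquad\delta=\frac{(w^Tp)^2}{\|\Pi p\|^2}>0 .$$

Also $F(x_\tau)=F(x^*+\tau p)=O(\tau)$, so $\Delta(x_\tau,\tau)=O(\tau^2)$. By (1.2), $\widetilde f_\sigma(x_\tau,\tau)\to1-\delta$ for every choice of $\sigma,\phi,\beta,\omega$. □

Together, the two theorems answer the question of Sect. 1 for global exactness.

**Corollary 3.1** *Suppose that (J) holds, $F\not\equiv0$, and $\Omega$ is unbounded. Let $\mathcal P_k$ be the set of polynomials of degree at most $k$ that are bounded below on $X$.*

(1) *The duality gap vanishes for every $f\in\mathcal P_k$ if and only if $k\le3$.*

(2) *If MFCQ holds on $\Omega$, in particular if (E) holds, then $\widetilde f_\sigma$ is globally exact for every $f\in\mathcal P_k$ if and only if $k\le3$.*

## 4 Local optimal solutions of the penalty problem

Throughout this section, (E) holds and $f$ is cubic and bounded below on $X$. By a *KKT point* we mean a KKT point $(x,\varepsilon)$ of $(\widetilde P_\sigma)$ with $\varepsilon>0$ and $\Delta<a$. Every local minimizer with $\varepsilon>0$ and finite value is such a point. With $\lambda=\phi'(\Delta)(F(x)-\varepsilon\omega)/\varepsilon$, a KKT point satisfies

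$$-\nabla f(x)-\nabla F(x)\lambda\in N_X(x),\qquad\sigma\beta'(\varepsilon)\le\frac{\phi(\Delta)}{2\varepsilon^2}+\omega^T\lambda.\tag{4.1}$$

By (1.2), $\phi(\Delta)/\varepsilon^2\le\|\lambda\|^2/\phi'(0)$. Combining this with (4.1) and (2.1), we obtain (cf. [15, Lemma 3.3])

$$\sigma\beta_1\le\frac{\|\lambda\|^2}{2\phi'(0)}+\|\omega\|\,\|\lambda\|,\qquad c\|\lambda\|\le\|\nabla f(x)\|.\tag{4.2}$$

Hence $\|\lambda\|$ and $\|x\|$ tend to infinity along any sequence of KKT points with $\sigma\to\infty$.

Call $x\in X$ *$\lambda$-critical* if $(\nabla f(x)+\nabla F(x)\lambda)_i=0$ for all indices $i$ free at $x$. The $\lambda$-critical points form a closed set, since an index that is free at a point is also free nearby. We shall repeatedly use the following observation. If $x^k$ is $\lambda^k$-critical, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$, then every index with $d_i\ne0$ is eventually free at $x^k$. Thus

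$$\nabla f(x^k)^Td=-(\lambda^k)^T\nabla F(x^k)^Td\quad\text{for large }k.\tag{4.3}$$

**Lemma 4.1** *There is $C>0$, independent of $\lambda$, such that for each $\lambda$-critical point $x$ some $\lambda$-critical point $z$ satisfies $\Pi z=\Pi x$ and $\|z\|\le C(1+\|\Pi x\|)$.*

*Proof* Choose $z$ of least norm among the $\lambda$-critical points with $\Pi z=\Pi x$. If the lemma fails, there are such points $z^k$, with multipliers $\lambda^k$, for which $\|z^k\|\to\infty$ and $z^k/\|z^k\|\to d\in L$. Fix a large $k$. By (4.3), $\nabla f(z^k)^Td=0$. Lemma 3.1 then shows that $z^k-d\in X$ and that $f$ is constant on the line $z^k+\mathbb Rd$.

In the expansion

$$f(p+td)=f(p)+t\,q(p)+t^2\ell(p)+t^3c_0,$$

with $q$ quadratic and $\ell$ affine, we therefore have $q(z^k)=\ell(z^k)=c_0=0$. Let $i$ be free at $z^k$, and take $p=z^k+se_i$ with $|s|$ small. The ray $p+\mathbb R_+d$ lies in $X$, so $\ell(p)\ge0$ for both signs of $s$. Hence $\ell(p)=0$, and this in turn forces $q(p)\ge0$. It follows that $\partial_i\ell(z^k)=\partial_iq(z^k)=0$, so

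$$\partial_if(z^k-d)=\partial_if(z^k).$$

Moreover, $\nabla F(z^k-d)=\nabla F(z^k)$, and every index free at $z^k-d$ is free at $z^k$. Thus $z^k-d$ is $\lambda^k$-critical and has the same projection as $z^k$. This contradicts (3.1). □

**Lemma 4.2** *The projections $\Pi x$ of all KKT points, over all $\sigma>0$, form a bounded set.*

*Proof* For $a<\infty$ this follows from (2.2). Let $a=\infty$, so that $\nabla F$ is bounded on $D_F=X$. Suppose that $(x^k,\varepsilon_k)$ are KKT points with multipliers $\lambda^k$ and $\|\Pi x^k\|\to\infty$. Take $z^k$ from Lemma 4.1. Along a subsequence, $z^k/\|z^k\|\to d$, where $d$ is a recession direction of $X$ and $\Pi d\ne0$.

For $x\in X$, the polynomial $t\mapsto\nabla F(x+td)$ is bounded on $\mathbb R_+$ and hence constant. So $\nabla^2F_j\,d=0$ on $X$, and therefore on $\mathbb R^n$, for every $j$. Thus $\nabla F(x)^Td$ is a constant vector $b$, and $b\ne0$ because $d\notin L$.

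Fix $x^0\in X$. Then $F(x^0+td)=F(x^0)+tb$, and $F$ is Lipschitz on $X$. Consequently $F(z^k)/\|z^k\|\to b$. Since $\lambda^k$ is a positive multiple of $F(z^k)-\varepsilon_k\omega$, we get $b^T\lambda^k>0$ for large $k$. Now (4.3) gives $\nabla f(z^k)^Td<0$, contrary to Lemma 3.1. □

**Theorem 4.1** *Suppose that (E) holds, and let $f$ be cubic and bounded below on $X$. For all sufficiently large $\sigma$, the following statements hold.*

(1) *Each KKT point $(x,\varepsilon)$ with $\varepsilon>0$ belongs to a connected subset of $X\times\{\varepsilon\}$ on which $\widetilde f_\sigma$ is constant and which contains a point that is not a KKT point. In particular, every strict local minimizer of $(\widetilde P_\sigma)$ with finite value has $\varepsilon=0$.*

(2) *If LICQ holds at every point of $D_F$, there is no KKT point with $\varepsilon>0$. Every local minimizer of $(\widetilde P_\sigma)$ with finite value is then of the form $(x^*,0)$, where $x^*$ is a local optimal solution of $(P)$.*

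*Proof* (1) Let $W$ be the connected component containing $x$ of the closed set

$$\{z\in X\mid\Pi z=\Pi x,\ f(z)=f(x)\}.$$

Then $\widetilde f_\sigma(\cdot,\varepsilon)$ is constant on $W$. Let $z$ be a point of least norm in $W$. We claim that $(z,\varepsilon)$ is not a KKT point when $\sigma$ is large.

Otherwise there are such KKT points $(z^k,\varepsilon_k)$, with components $W_k$ and $\sigma_k\to\infty$. By (4.2), $\|z^k\|\to\infty$. By Lemma 4.2, a subsequence satisfies $z^k/\|z^k\|\to d\in L$. By (4.3) and Lemma 3.1, for large $k$ the segment $[z^k-d,z^k]$ lies in $X$ and $f$ is constant on it. Hence $z^k-d\in W_k$, contrary to (3.1). This proves the claim.

In particular $z\ne x$. A connected set with two distinct points has no isolated point, so $(x,\varepsilon)$ is not a strict local minimizer.

(2) Suppose that there are KKT points with $\sigma_k\to\infty$ and multipliers $\lambda^k$. Then $\|\lambda^k\|\to\infty$ by (4.2). Lemmas 4.1 and 4.2 provide bounded $\lambda^k$-critical points $z^k\in D_F$. Along a subsequence, $z^k\to\bar z\in D_F$ and $\lambda^k/\|\lambda^k\|\to q\ne0$. An index $i$ free at $\bar z$ is eventually free at $z^k$. Dividing the criticality equation by $\|\lambda^k\|$ gives $(\nabla F(\bar z)q)_i=0$ for all such $i$, contrary to LICQ.

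The last assertion follows because $\widetilde f_\sigma(\cdot,0)$ equals $f$ on $\Omega$ and $+\infty$ elsewhere. □

## 5 Penalty function methods

We recall [15, Algorithm 5.1], which allows for penalty problems without a minimizer.

**Algorithm 5.1** Choose $\alpha\in(0,1)$, $\delta_0>0$, $\sigma_0\ge1$ and $\rho>1$. At iteration $k$:

*Step 1.* Let $(x^k,\varepsilon_k)$ be a minimizer of $(\widetilde P_{\sigma_k})$ if one exists, and a $\delta_k$-minimizer otherwise.

*Step 2.* Stop if $\varepsilon_k=0$ and either a minimizer was found or $\delta_k\le\alpha$.

*Step 3.* Put $\delta_{k+1}=\delta_k/2$. Put $\sigma_{k+1}=\rho\sigma_k$ if $\varepsilon_k>0$, and $\sigma_{k+1}=\sigma_k$ otherwise.

The finite termination result [15, Theorem 5.1] assumes both $(A_1)$ and the solvability of the subproblems. Under (E), cubic objectives need neither assumption.

**Theorem 5.1** *Suppose that (E) holds, $f$ is cubic and bounded below on $X$, and $\phi(t)\to\infty$ as $t\uparrow a$. Then $(\widetilde P_\sigma)$ has a minimizer for every $\sigma>0$, and Algorithm 5.1 stops after finitely many iterations at an optimal solution of $(P)$.*

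*Proof* Fix $\sigma$ and a minimizing sequence $(z^j,\varepsilon_j)$ with bounded values, and put $\Delta_j=\Delta(z^j,\varepsilon_j)$. For some $C$ we have

$$\phi'(0)\Delta_j\le\phi(\Delta_j)\le C\varepsilon_j.$$

Hence $F(z^j)$ is bounded, and so is $\Pi z^j$ by (2.2). By Lemma 3.2 we may assume that $(z^j,\varepsilon_j)\to(z,\varepsilon)$.

If $\varepsilon>0$, the boundedness of $\phi(\Delta_j)$ gives $\Delta(z,\varepsilon)<a$, so $\widetilde f_\sigma$ is continuous at the limit. If $\varepsilon=0$, then $F(z)=0$ and $\widetilde f_\sigma(z,0)=f(z)\le l(\sigma)$. In both cases the limit is a minimizer.

Thus Step 1 always finds a minimizer, and $\sigma_k=\rho^k\sigma_0$ until the algorithm stops. Since (E) implies (J) and MFCQ on $\Omega$, Theorem 3.1(3) forces $\varepsilon_k=0$ once $\sigma_k$ is large. At termination, $x^k\in\Omega$ and $f(x^k)=l(\sigma_k)\le\theta^*$. □

## 6 Examples

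The first example is a natural problem covered by Theorem 3.1 but not by $(A_1)$. The others test the hypotheses. In Examples 6.2 and 6.3 we take $\phi(t)=t$, $a=\infty$, $\beta(\varepsilon)=\varepsilon$ and $\omega=0$.

*Example 6.1* The least trimmed squares problem can be written as

$$\min\ \sum_{i=1}^Ny_i(a_i^Tz-b_i)^2\quad\text{s.t.}\quad\sum_{i=1}^Ny_i=h,\quad y\in[0,1]^N,\quad z\in\mathbb R^p,$$

where $0<h<N$. The objective is cubic and nonnegative on the box. Its gradient is unbounded on $\Omega$ unless all $a_i$ vanish. By Theorem 3.1(3), every penalty function (1.1) is globally exact. If polynomial equations in $y$ are added and the problem remains feasible, then (J) still holds, and parts (1) and (2) of that theorem apply.

*Example 6.2* This example shows that LICQ cannot be omitted from Theorem 4.1(2). Let

$$X=\mathbb R_+^3,\qquad f(x)=x_1x_2,\qquad F(x)=x_2-x_3-1.$$

Assumption (E) holds with $p=(1,1,1)$. Put $\gamma=\sqrt{2\sigma}$, and suppose that $1/\gamma\le\bar\varepsilon$. For $t>\gamma$ and $x\in X$ near $(t,0,0)$,

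$$\widetilde f_\sigma(x,\varepsilon)\ge x_1x_2+\gamma|F(x)|=\gamma+(x_1-\gamma)x_2+\gamma x_3\ge\gamma.$$

Equality holds at $x=(t,0,0)$, $\varepsilon=1/\gamma$. So there are local minimizers with $\varepsilon>0$ for all large $\sigma$. Thus $(A_1)$ cannot simply be deleted from [15, Theorem 3.1], even in degree two.

*Example 6.3* This example shows that the conclusions of Theorem 4.1 and finite termination fail in degree four, even when the duality gap is zero. Let $X=\mathbb R^4$, $F(x)=x_1$ and

$$f(x)=(x_1x_2-1)^2+(x_3-x_2x_4)^2+x_3^2x_4^2+(x_4-1)^2 .$$

Both (E) and LICQ hold. The unique solution of $(P)$ is $(0,0,0,1)$, and $\theta^*=1$. At $x=(s^3,s^{-3},s^{-1},s^2)$ and $\varepsilon=s^3$,

$$\widetilde f_\sigma(x,\varepsilon)=1-s^2+s^4+\big(\sigma+\tfrac12\big)s^3 .$$

Taking $s>0$ small shows that $l(\sigma)<1$ for every $\sigma$.

On a level set $\{\widetilde f_\sigma\le1-\delta\}$ with $\delta>0$, the variable $x_4$ is bounded and bounded away from zero. Hence $x_3$ and then $x_2$ are bounded, uniformly in $\sigma$. Also $x_1^2\le2\varepsilon$ and $(x_1x_2-1)^2\le1-\delta$, so $\varepsilon$ is bounded away from zero, again uniformly in $\sigma$. These level sets are therefore compact, and they are empty for large $\sigma$.

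It follows that the duality gap is zero, that every $(\widetilde P_\sigma)$ has global minimizers, and that all of them have $\varepsilon>0$. Both parts of Theorem 4.1 fail, and Algorithm 5.1 never stops.

*Example 6.4* This example shows that (J) cannot be replaced by an error bound, and that $F$ must be polynomial. Let

$$X=[1,\infty)\times\mathbb R_+^2\times\mathbb R,\qquad f(x)=x_1x_2,\qquad F(x)=(x_1x_4-1,\ x_2-x_3-x_4).$$

Resetting $x_4$ to $1/x_1$ and then increasing $x_2$ or $x_3$ shows that $\operatorname{dist}(x,\Omega)\le3\|F(x)\|$ on $X$. On $\Omega$ we have $f=1+x_1x_3$, so $\theta^*=1$. At $x=(t,0,0,1/t)$ and $\varepsilon=1/t$, however, every function (1.1) tends to $0$ as $t\to\infty$. The duality gap is therefore $1$ for a quadratic objective.

Eliminating $x_4$ gives the rational constraint $x_2-x_3-1/x_1=0$ on $[1,\infty)\times\mathbb R_+^2$, with the same duality gap. This constraint satisfies (E). Indeed, along a subsequence its gradient tends to some $(c,1,-1)$ with $0\le c\le1$, and we may take $p=(1,1,1+c)$.
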